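# The price of diamond-norm robustness in compressed quantum process tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum channel of Kraus rank $r$ on $\mathbb C^n$ can be recovered from $O(rn^2\ln n)$ expectation values. The known guarantees tolerate violations of the rank assumption, but they measure errors in Schatten norms of the Choi matrix. We ask how many expectation values are needed if every channel is to be recovered with a *diamond-norm* error of at most $C$ times its diamond distance from the rank-$r$ channels. For settings fixed in advance and constant $C$, the answer is $\Theta(n^2)$ when $r=1$. It jumps to $\Theta(rn^3)$ for $2\le r\le n$. For fixed $r\ge2$ we obtain the trade-off $\Theta(n^3/C)$ for $C$ up to order $n/\ln^3n$. The lower bounds cover ancilla-assisted measurements and arbitrary reconstructions, and the upper bounds need no ancillas.

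Adaptivity removes the extra factor $n$. A deterministic ancilla-free protocol achieves $C=O(\ln 2r)$ from $O(rn^2\ln n)$ expectation values, and an ancilla-assisted one achieves constant $C$. Both compute their own diamond-norm error from the data.

## 1 Introduction

A well-engineered quantum gate is close to a channel with few Kraus operators, but it is never exactly of this form. Compressed process tomography is therefore useful only if it is *robust*: a small violation of the low-rank model must cause only a small reconstruction error.

Kliesch, Kueng, Eisert and Gross [1] proved such a guarantee for a natural measurement model, in which pure states are sent through the channel and observables are measured on the output. One random choice of $O(rn^2\ln n)$ settings works for all channels at once. Their reconstruction is a least-squares fit over channels, called the *CPT-fit*.

### 1.1 Motivation of the question

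The bounds of Ref. [1] concern Schatten norms of the Choi matrix, which describe the behaviour of a channel on an average input. Fault tolerance, one of the applications proposed there, requires the diamond norm, which describes the worst input. Converting between the two loses a factor $n$. For a channel at diamond distance $\epsilon$ from Kraus rank $r$, the guaranteed diamond-norm error is $4n\epsilon$. On ten qubits this says nothing even for $\epsilon=10^{-3}$.

The authors remark that their methods do not seem to give diamond-norm bounds directly [1, Section 2.4.1]. We ask whether the loss is inherent, and how many settings it takes to avoid it.

### 1.2 Our contribution

The loss is inherent for non-adaptive schemes, except for nearly unitary channels. In the following summary, $C$ is the factor by which the model mismatch may be amplified in diamond norm.

| Scheme | Settings | Factor $C$ |
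|---|---|---|
| Ref. [1] | $O(rn^2\ln n)$ | $4n$ |
| non-adaptive, $r=1$ | $\Theta(n^2)$ | $13$ |
| non-adaptive, $2\le r\le n$ | $\Theta(rn^3)$ | $2$ |
| non-adaptive, fixed $r\ge2$ | $\Theta(n^3/C)$ | $2\le C<cn/\ln^3n$ |
| adaptive, no ancilla | $O(rn^2\ln n)$ | $4\lceil\log_2r\rceil+5$ |
| adaptive, with ancilla | $O(rn^2\ln n)$ | $18$ |

The main technical result is a masking theorem. It says that for any short list of measurements, some large map of low rank produces the same data as a map of small diamond norm.

### 1.3 Related work

Recovery guarantees for compressed process tomography in Schatten norms appear in Refs. [1–3]. Exactly unitary channels can be identified from $O(n^2)$ numbers [4, 5], and Ref. [4] studies nearly unitary ones numerically. We know of no earlier bound on the number of settings needed for robustness in diamond norm, other than norm conversion and parameter counting.

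Much recent work treats a different resource, the number of *channel uses* needed to learn a rank-$r$ channel in diamond norm [6, 7]. There the errors are statistical, and every use may have its own setting. The adaptive protocol of Chen and Oufkir [7] combines a Nyström estimator with multiplicative updates of the input state, driven by the failure of trace preservation. It is the closest precedent for Theorem 7.

Our notion of robustness is the *instance optimality* of Cohen, Dahmen and DeVore [8]. They showed that its cost for sparse vectors depends strongly on the norm. Adaptive compressive process tomography was proposed in Ref. [9], with a test of whether the data determine the channel. Kraus operators are extracted one at a time by Cholesky-type elimination in Refs. [10, 11]. Theorem 6 adds a pivoting rule with a worst-case guarantee under model mismatch. Other borrowed tools are credited where they are used.

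### 1.4 Experimental considerations

We count distinct settings, and not the repetitions needed to estimate each expectation value. The lower bound holds even for exact data. The guarantees for the CPT-fit allow arbitrary additive noise. The trade-off scheme and the adaptive schemes are analysed for exact expectation values only.

### 1.5 Notation and terminology

Throughout, $n\ge2$ and $1\le r\le n$. The symbols $c,c_1,\dots$, and the constants hidden in $O(\cdot)$ and $\lesssim$, are absolute. We write $|x|$ for the Euclidean norm and $\|X\|_p$ for Schatten norms. The operator $X_{\neg r}$ is what remains of $X$ after its $r$ largest singular values are removed.

The linear maps on $n\times n$ matrices form the space $\mathbb L(\mathbb C^n)$, and the channels form the subset $\mathrm{CPT}(\mathbb C^n)$. The Choi matrix is $J(M)=\sum_{i,j}M(|i\rangle\langle j|)\otimes|i\rangle\langle j|$. The Hilbert–Schmidt adjoint of $M$ is $M^\dagger$. The *model mismatch* of a channel $T$ is
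$$\sigma_r(T):=\min\{\|T-S\|_\diamond:\ S\in\mathrm{CPT}(\mathbb C^n),\ \operatorname{rank}J(S)\le r\}.$$

## 2 Results

### 2.1 Measurement model

A *linear measurement* is a number $\operatorname{Tr}[OJ(T)]$ with $O$ Hermitian. This covers every expectation value obtained with a single use of $T$ and an ancilla. A *natural measurement* has the ancilla-free form $\operatorname{Tr}[A\,T(|\psi\rangle\langle\psi|)]$ of Ref. [1].

**Definition 1 (Robust scheme).** Let $C\ge1$. A deterministic scheme is *$(r,C)$-robust* if, from the exact values of its measurements, it outputs a map $\hat T$ with
$$\|T-\hat T\|_\diamond\le C\,\sigma_r(T)\qquad\text{for all }T\in\mathrm{CPT}(\mathbb C^n).$$
It is *adaptive* if its settings may depend on earlier values. We write $m(n,r,C)$ for the least number of linear measurements in a non-adaptive $(r,C)$-robust scheme.

As in Ref. [1], the guarantee is uniform. The settings may be drawn at random, but one draw has to serve all channels.

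### 2.2 Non-adaptive schemes

**Theorem 2 (Lower bound).** *Let $2\le r\le n$. Every non-adaptive $(r,C)$-robust scheme with $m$ linear measurements satisfies*
$$C\ \ge\ c\,\min\Big\{\frac{rn^3}{m},\ \frac{n}{\ln^3n}\Big\}.$$

For a measurement map $\mathcal A$ and noisy data $y=\mathcal A(T)+e$, the CPT-fit $T^{\ell_2}$ is any minimizer of $|\mathcal A(T')-y|$ over channels $T'$.

**Theorem 3 (Diamond-norm guarantees for the CPT-fit).**

*(a) There are $O(rn^3)$ natural measurements such that, for all channels $T$ and all $e$,*
$$\|T-T^{\ell_2}\|_\diamond\le2\,\sigma_r(T)+12\,|e|.$$

*(b) There are $O(n^2)$ natural measurements such that, for all channels $T$ and all $e$,*
$$\|T-T^{\ell_2}\|_\diamond\le13\,\sigma_1(T)+48\,|e|.$$

*In both cases the observables have spectral norm at most one.*

**Theorem 4 (Trade-off).** *For $2\le r\le n$ and $2\le C\le n$, there is a non-adaptive $(r,C)$-robust scheme with $O(r^3\ln(r)\,n^3/C)$ natural measurements.*

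**Corollary 5.** *For fixed $C\ge13$, we have $m(n,1,C)=\Theta(n^2)$. For fixed $C\ge2$, we have $m(n,r,C)=\Theta(rn^3)$ uniformly in $2\le r\le n$. For fixed $r\ge2$, we have $m(n,r,C)=\Theta(n^3/C)$ uniformly in $2\le C<cn/\ln^3n$.*

**Remarks.**

i) For $r\ge2$, the factor $4n$ implied by Ref. [1] is optimal up to $O(\ln^3n)$ among all non-adaptive schemes of that size.

ii) At $r=n$, a constant factor requires $\Omega(n^4)$ settings, although the model has only $O(n^3)$ parameters.

iii) Every robust scheme, adaptive or not, needs at least $(2r-1)n^2-r^2$ measurements. Indeed, it must identify each channel of Kraus rank at most $r$, and these channels form a semialgebraic set of that dimension. Each measurement has a possible value that lowers the dimension of the remaining set by at most one. This gives the lower bound for $r=1$ in Corollary 5.

### 2.3 Adaptive schemes

We call a scheme *self-certifying* if $\hat T$ and $T-\hat T$ are always completely positive. In that case
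$$\|T-\hat T\|_\diamond=\|\mathbb 1-\hat T^\dagger(\mathbb 1)\|_\infty ,$$
so the error is known without any assumption on $T$.

**Theorem 6 (Adaptive recovery without ancillas).** *For every integer $b\ge2$, there is a self-certifying adaptive scheme with $O(b\,rn^2\ln n)$ natural measurements that is $(r,\,4\lceil\log_br\rceil+5)$-robust.*

**Theorem 7 (Adaptive recovery in few rounds).** *For every integer $t\ge1$, there is a self-certifying $(r,\,9n^{1/t})$-robust scheme with $O(t\,rn^2)$ linear measurements, made in $2t$ rounds.*

**Remarks.**

i) The choices $b=2$ and $t=\lceil\log_2n\rceil$ give the last two rows of the table. Their number of settings is optimal up to $O(\ln n)$.

ii) For fixed $\delta>0$, the choice $b=\lceil2r^\delta\rceil$ gives a constant factor from $O(r^{1+\delta}n^2\ln n)$ natural measurements.

iii) Appending the Kraus operator $(\mathbb 1-\hat T^\dagger(\mathbb 1))^{1/2}$ turns $\hat T$ into a channel and at most doubles the error.

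## 3 Analytical details and proofs

After some preliminaries, we prove the masking theorem in Section 3.2 and deduce the lower bound in Section 3.3. Section 3.4 treats the non-adaptive reconstructions, and Section 3.5 the adaptive ones.

### 3.1 Preliminaries

We use two standard descriptions of the diamond norm [12]:
$$\|M\|_\diamond=\max_{\|\alpha\|_2=\|\beta\|_2=1}\|(\mathbb 1\otimes\alpha)J(M)(\mathbb 1\otimes\beta)\|_1,\tag{1}$$
$$\|M\|_\diamond=\min\Big\{\Big\|\sum_jK_j^\dagger K_j\Big\|_\infty^{1/2}\Big\|\sum_jL_j^\dagger L_j\Big\|_\infty^{1/2}:\ M(\rho)=\sum_jK_j\rho L_j^\dagger\Big\}.\tag{2}$$
The minimum in (2) is attained with $\operatorname{rank}J(M)$ terms. Indeed, if either list is linearly dependent, a unitary mixing of both lists makes one term vanish, and dropping it increases neither norm.

We identify $M$ with the tensor $M_{aibj}=\langle a|M(|i\rangle\langle j|)|b\rangle$. Let $M^\flat$ be this tensor viewed as an $n^3\times n$ matrix with column index $j$. Hölder's inequality in (1) gives
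$$\|M\|_\diamond\le\max_{\alpha,\beta}\|\mathbb 1\otimes\alpha\|_2\,\|M^\flat\beta\|_2\le\sqrt n\,\|M^\flat\|_\infty.\tag{3}$$

Finally, we need the guarantee of Ref. [1, Theorem 20 with $p=1$]. There are $O(rn^2\ln n)$ natural measurements whose noiseless CPT-fit $\tilde T$ obeys, for all channels $T$,
$$\|J(T-\tilde T)\|_1\le4\|J(T)_{\neg r}\|_1\le4n\,\sigma_r(T).\tag{4}$$

### 3.2 The masking theorem

**Theorem 8 (Masking).** *Let $1\le k\le n$ and $m\ge kn^2\ln^3n$. Let $\mathcal K\subset\mathbb L(\mathbb C^n)$ be a complex subspace of codimension at most $m$. Then there are maps $M\ne0$ and $N$ with*
$$M-N\in\mathcal K,\qquad\operatorname{rank}J(M)\le k,\qquad\|N\|_\diamond\le c_1\frac{m}{kn^3}\,\|M\|_\diamond .$$

One would like to take a random $M$ and let $N$ be its orthogonal projection onto $\mathcal K^\perp$. This can fail when the measurements concentrate on a few directions. Lemma 9 below replaces the projection by an operator with flat partial traces, and Lemma 10 bounds the resulting $N$.

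*Proof of Theorem 8.* Write $\mathbb L(\mathbb C^n)=\mathcal H_1\otimes\mathcal H_2$, where $\mathcal H_1$ carries the indices $(a,i,b)$ and $\mathcal H_2$ carries $j$. Set
$$\lambda=\frac{4m}{kn^2},\qquad\mu=\frac{2m}{n},\qquad\gamma=\frac{8m}{n^4}.$$
Lemma 9 provides an operator $\Pi$ and subspaces $\mathcal F_1,\mathcal F_2$ with $\operatorname{codim}\mathcal F_1\le kn^2/4$ and $\dim\mathcal F_2\ge n/2$.

*A space of low-rank maps.* Let $\phi\in\mathcal F_2$ be a unit vector and $I\subset\{1,\dots,n\}$ a set of size $k$. Let $\mathcal U$ consist of the tensors $x\otimes\phi$ with $x$ supported on $b\in I$. This space has dimension $kn^2$, and all its elements have Choi rank at most $k$.

Averaged over $I$ and over an orthonormal basis of $\mathcal F_2$, the projector $P_{\mathcal U}$ is at most $(2k/n^2)\mathbb 1$. We can therefore fix $I$ and $\phi$ with $\operatorname{Tr}[P_{\mathcal U}\Pi]\le2km/n^2$. Then $P_{\mathcal U}\Pi P_{\mathcal U}$ has at most $kn^2/4$ eigenvalues above $\gamma$. Let $Q$ project onto those $x\otimes\phi\in\mathcal U$ that are orthogonal to the corresponding eigenvectors and have $x\in\mathcal F_1$. Then
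$$\operatorname{Tr}Q\ge kn^2/2,\qquad Q\Pi Q\preceq\gamma\mathbb 1.\tag{5}$$

*The random pair.* Let $G_{ab}$, for $b\in I$, and $h_i$ be independent real standard Gaussians. Put $G_{ab}=0$ for $b\notin I$, and define
$$X_{aibj}=G_{ab}h_i\phi_j,\qquad M=QX,\qquad N=\Pi M.$$
Then $M$ has Choi rank at most $k$. Since $M\in\mathcal F_1\otimes\mathcal F_2$, Lemma 9 gives $M-N\in\mathcal K$.

*$M$ is large.* We have $\mathbb E|X\rangle\langle X|=P_{\mathcal U}$ and $\langle X,M\rangle=\operatorname{Tr}[G^TM(|h\rangle\langle\phi|)]$. Therefore
$$kn^2/2\le\mathbb E\langle X,M\rangle\le\mathbb E\big[\|G\|_\infty|h|\,\|M\|_\diamond\big]\lesssim n\,\big(\mathbb E\|M\|_\diamond^2\big)^{1/2}.$$
The last step uses the Cauchy–Schwarz inequality and $\mathbb E\|G\|_\infty^2\lesssim n$. Thus $\mathbb E\|M\|_\diamond^2\gtrsim k^2n^2$.

*$N$ is small.* Decompose $\Pi=\sum_l|Y_l\rangle\langle Y_l|$ and view each $Y_l$ as an $n^3\times n$ matrix. Identify $\mathcal U$ isometrically with the $kn\times n$ matrices $W$ with row index $(a,b)$ and column index $i$. Then $X$ becomes $gh^T$, where $g\in\mathbb R^{kn}$ lists the random entries of $G$. Define matrices $Z_l$ by $\operatorname{Tr}[Z_l^TW]=\langle Y_l,QW\rangle$, so that
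$$N^\flat=\sum_l(g^TZ_lh)\,Y_l.$$
The hypotheses of Lemma 10 hold by Lemma 9(ii) and (5). Together with (3), that lemma gives
$$\mathbb E\|N\|_\diamond^2\lesssim n\gamma(\mu+\lambda kn)=48\,m^2/n^4.$$

For large enough $c_1$, the random variable $(c_1m/kn^3)^2\|M\|_\diamond^2-\|N\|_\diamond^2$ thus has positive mean. Any outcome where it is positive proves the theorem. ∎

#### 3.2.1 A change of density

The next lemma is a two-sided, truncated variant of the determinant arguments of Lewis [13] and Forster [14].

**Lemma 9.** *Let $\mathcal K\subset\mathcal H_1\otimes\mathcal H_2$ have codimension at most $m$, and let $\lambda,\mu>0$. There are subspaces $\mathcal F_i\subset\mathcal H_i$ and an operator $\Pi$ such that*

*(i) $\operatorname{codim}\mathcal F_1\le m/\lambda$ and $\operatorname{codim}\mathcal F_2\le m/\mu$;*

*(ii) $0\preceq\Pi\preceq\mathbb 1$, $\ \operatorname{Tr}\Pi\le m$, $\ \operatorname{Tr}_2\Pi\preceq\lambda\mathbb 1$ and $\operatorname{Tr}_1\Pi\preceq\mu\mathbb 1$;*

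*(iii) $X-\Pi X\in\mathcal K$ for all $X\in\mathcal F_1\otimes\mathcal F_2$.*

*Proof.* We may assume $\mathcal K^\perp\neq0$. Let $V$ be an isometry with range $\mathcal K^\perp$, and put $\eta=\min\{\frac12,\lambda/m,\mu/m\}$. Choose $w_1,w_2$ to minimize
$$\ln\det\big(V^\dagger(w_1\otimes w_2)V\big)-\lambda\ln\det w_1-\mu\ln\det w_2$$
over the compact convex set $\eta\mathbb 1\preceq w_i\preceq\mathbb 1$. Let $w=w_1\otimes w_2$, and let $P$ be the orthogonal projector onto $w^{1/2}\mathcal K^\perp$. Define
$$\Pi=w^{1/2}Pw^{1/2},\qquad\mathcal F_i=\ker(\mathbb 1-w_i).$$
Clearly $0\preceq\Pi\preceq\mathbb 1$ and $\operatorname{Tr}\Pi\le m$. For $X\in\mathcal F_1\otimes\mathcal F_2$ we have $X-\Pi X=w^{1/2}(\mathbb 1-P)X$. This vector is orthogonal to $\mathcal K^\perp$, which proves (iii).

Let $\rho=\operatorname{Tr}_2P$, so that $\operatorname{Tr}\rho\le m$. Since $P=w^{1/2}V(V^\dagger wV)^{-1}V^\dagger w^{1/2}$, the gradient of the objective in $w_1$ is
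$$\Theta=w_1^{-1/2}(\rho-\lambda\mathbb 1)w_1^{-1/2}.$$
Write $\Theta=\Theta_+-\Theta_-$ for its decomposition into positive and negative parts. By first-order optimality, $w_1$ minimizes $\operatorname{Tr}[\Theta w_1']$ over $\eta\mathbb 1\preceq w_1'\preceq\mathbb 1$. Hence $w_1$ acts as $\eta$ on the range of $\Theta_+$ and as $1$ on the range of $\Theta_-$. It follows that
$$\rho=\lambda\mathbb 1+\eta\Theta_+-\Theta_-,$$
and that $\rho$ commutes with $w_1$.

On the range of $\Theta_+$ we have $w_1\rho\preceq\eta m\mathbb 1\preceq\lambda\mathbb 1$. On its orthogonal complement we have $\rho\preceq\lambda\mathbb 1$. So $\operatorname{Tr}_2\Pi\preceq w_1^{1/2}\rho\,w_1^{1/2}\preceq\lambda\mathbb 1$.

Moreover, $\mathcal F_1^\perp$ lies in $\ker\Theta_-$, where $\rho\succeq\lambda\mathbb 1$. Thus $\lambda\dim\mathcal F_1^\perp\le m$. The second tensor factor is treated in the same way. ∎

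#### 3.2.2 Upper bound on the masking map

We apply the Gaussian matrix inequality (10) of Appendix A twice. Iterating such inequalities is a known method for matrix chaoses [15].

**Lemma 10.** *Let $k\le n$ and $\lambda\ge\ln^3n$. Suppose that $Y_l\in\mathbb C^{n^3\times n}$ and $Z_l\in\mathbb C^{kn\times n}$ satisfy*
$$\sum_lY_lY_l^\dagger\preceq\lambda\mathbb 1,\quad\sum_lY_l^\dagger Y_l\preceq\mu\mathbb 1,\quad\Big\|\sum_lx_lY_l\Big\|_2\le|x|,\quad\sum_l|\operatorname{Tr}[Z_l^TW]|^2\le\gamma\|W\|_2^2$$
*for all complex $x$ and $W$. Then, for independent real standard Gaussian vectors $g$ and $h$,*
$$\mathbb E\Big\|\sum_l(g^TZ_lh)Y_l\Big\|_\infty^2\lesssim\gamma(\mu+\lambda kn).$$

*Proof.* The last hypothesis says that the Gram matrix of the $Z_l$ has norm at most $\gamma$. Taking $W$ of rank one shows that the Gram matrix of the vectors $Z_lh$ has norm at most $\gamma|h|^2$. Summing over a basis of $\mathbb C^{kn}$ also gives $\sum_lZ_l^\dagger Z_l\preceq\gamma kn\mathbb 1$.

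Condition on $h$. The random matrix is then $\sum_sg_sB_s$ with $B_s=\sum_l(Z_lh)_sY_l$. Its parameters in (10) obey
$$\sum_sB_sB_s^\dagger\preceq\gamma|h|^2\lambda\mathbb 1,\qquad v^2\le\gamma|h|^2,\qquad\Big\|\sum_sB_s^\dagger B_s\Big\|_\infty=\Big\|\sum_lY_l\otimes Z_lh\Big\|_\infty^2.$$
The last matrix is itself a Gaussian series $\sum_ih_iB_i'$, with $B_i'=\sum_lY_l\otimes Z_l|i\rangle$. For this series,
$$\sum_iB_i'^\dagger B_i'=\sum_{l,l'}\operatorname{Tr}[Z_l^\dagger Z_{l'}]\,Y_l^\dagger Y_{l'}\preceq\gamma\mu\mathbb 1,$$
$$\Big\|\sum_iB_i'B_i'^\dagger\Big\|_\infty=\Big\|\sum_lY_l\otimes Z_l\Big\|_\infty^2\le\Big\|\sum_lY_lY_l^\dagger\Big\|_\infty\Big\|\sum_lZ_l^\dagger Z_l\Big\|_\infty\le\lambda\gamma kn,$$
and $v^2\le\max_{|x|=1}\sum_l|Z_lx|^2\le\gamma kn$.

All dimensions are at most $n^5$, so the logarithmic factor in (10) is $O(\lambda)$. Adding the contributions and using $\mathbb E|h|^2=n$ finishes the proof. ∎

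### 3.3 Proof of the lower bound

*Proof of Theorem 2.* Since $C\ge1$, we may assume $n\ge4$. Put $q=\lfloor n/2\rfloor$ and $k=\min\{r-1,q\}\ge r/3$. Fix isometries $E_1,E_2:\mathbb C^q\to\mathbb C^n$ with orthogonal ranges. For $M\in\mathbb L(\mathbb C^q)$, define maps $M'$ and $\widetilde M$ in $\mathbb L(\mathbb C^n)$ by
$$M'(\rho)=E_1M(E_1^\dagger\rho E_1)E_2^\dagger,\qquad J(\widetilde M)=J(M')+J(M')^\dagger.$$
Since $M$ is a compression of $\widetilde M$, we have $\|\widetilde M\|_\diamond\ge\|M\|_\diamond$.

We claim that if $\|M\|_\diamond\le1$, then $\widetilde M=S_+-S_-$ for two channels of Kraus rank at most $\operatorname{rank}J(M)+1$. By (2), we can write $M'(\rho)=\sum_jK_j\rho L_j^\dagger$ with $\operatorname{rank}J(M)$ terms, where $\sum_jK_j^\dagger K_j\preceq\mathbb 1$, $\sum_jL_j^\dagger L_j\preceq\mathbb 1$ and $K_j^\dagger L_j=0$. The claim follows by giving $S_\pm$ the Kraus operators
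$$\frac{K_j\pm L_j}{\sqrt2}\qquad\text{and}\qquad\Big(\mathbb 1-\frac12\sum_j(K_j^\dagger K_j+L_j^\dagger L_j)\Big)^{1/2}.$$

Let $O_1,\dots,O_m$ be the settings of the scheme, and let
$$\mathcal K=\{M:\ \operatorname{Tr}[O_iJ(M')]=0\text{ for all }i\}.$$
The $O_i$ are Hermitian, so all measurements vanish on $\widetilde M$ when $M\in\mathcal K$. Theorem 8, applied in dimension $q$, gives maps $M$ and $N$ with $M-N\in\mathcal K$, $\operatorname{rank}J(M)\le r-1$, and
$$\|M\|_\diamond=1,\qquad\|N\|_\diamond\le\delta:=c_1\frac{\max\{m,\,kq^2\ln^3q\}}{kq^3}.$$
Use the claim to write $\widetilde M=S_+-S_-$ and $\widetilde N/\delta=N_+-N_-$. The channels
$$T_\pm=\frac{S_\pm+\delta N_\mp}{1+\delta}$$
differ by $(\widetilde M-\widetilde N)/(1+\delta)$, so they produce the same data. They also satisfy
$$\|T_+-T_-\|_\diamond\ge\frac{1-\delta}{1+\delta},\qquad\sigma_r(T_\pm)\le\frac{2\delta}{1+\delta}.$$
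The scheme returns the same output for both, so $1-\delta\le4C\delta$. Hence $C\ge1/(5\delta)$, which is the assertion. ∎

The extra Kraus operator in the claim is the reason for the condition $r\ge2$. Scaling $M$, $N$ and $\delta$ by a common small factor shows that the bound persists in every neighbourhood of the identity channel.

### 3.4 Proofs of the non-adaptive reconstruction theorems

#### 3.4.1 A null space property with a reference system

We start from a standard property of Gaussian measurements [16, 17], derived in Appendix B. For $p\ge r$, there are $O(rp)$ observables $A_i$ on $\mathbb C^p$ with $\|A_i\|_\infty\le1$ such that every $p\times p$ matrix $X$ satisfies
$$\sqrt r\,\|X\|_2\le\tfrac16\|X\|_1+\Big(\sum_i|\operatorname{Tr}[A_iX]|^2\Big)^{1/2}.\tag{6}$$
This inequality survives the addition of a reference system, much as restricted isometries do in Kronecker compressed sensing [18].

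**Lemma 11.** *For an operator $X$ on $\mathbb C^p\otimes\mathbb C^d$, let $\nu(X)^2=\sum_i\|\operatorname{Tr}_1[(A_i\otimes\mathbb 1)X]\|_2^2$. For all $X,X',X_0$ with $\operatorname{rank}X_0\le r$,*
$$\|X'-X\|_1\le2\big(\|X-X_0\|_1+\|X'\|_1-\|X_0\|_1\big)+6\,\nu(X'-X).$$

*Proof.* Split $\Delta=X'-X$ into $p\times p$ blocks $\Delta_{ab}$. The expression $(\sum_{a,b}\|\Delta_{ab}\|_1^2)^{1/2}$ is a norm that agrees with the trace norm on rank-one operators. It is therefore at most $\|\Delta\|_1$. Applying (6) to each block and using Minkowski's inequality gives
$$\sqrt r\,\|\Delta\|_2\le\tfrac16\|\Delta\|_1+\nu(\Delta).$$

The rest is the usual null space argument. Let $\Delta_1$ be the compression of $\Delta$ to the orthogonal complements of the row and column spaces of $X_0$, and let $\Delta_0=\Delta-\Delta_1$. Then $\Delta_0$ has rank at most $2r$, so $\|\Delta_0\|_1\le\sqrt{2r}\|\Delta\|_2$. Also
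$$\|X'\|_1\ge\|X_0\|_1+\|\Delta_1\|_1-\|\Delta_0\|_1-\|X-X_0\|_1.$$
Writing $\beta$ for the bracket in the statement, we obtain
$$\|\Delta\|_1\le\beta+2\|\Delta_0\|_1\le\beta+\tfrac12\|\Delta\|_1+3\nu(\Delta).\qquad∎$$

#### 3.4.2 CPT-fit

*Proof of Theorem 3.* Use the observables of (6) with $p=n$. Let $S$ attain $\epsilon=\sigma_r(T)$, and put $H_i=(T^{\ell_2}-T)^\dagger(A_i)$. Since $T$ is feasible for the fit, $|\mathcal A(T^{\ell_2}-T)|\le2|e|$.

(a) Measure every $A_i$ on the inputs $|a\rangle$ and $(|a\rangle+\omega|b\rangle)/\sqrt2$, for $a<b$ and $\omega\in\{\pm1,\pm\mathrm i\}$. For Hermitian $H$, the squares of the four expectation values belonging to a pair $a<b$ sum to at least $2|H_{ab}|^2$. Hence $\sum_i\|H_i\|_2^2\le4|e|^2$.

Fix a unit vector $\psi\in\mathbb C^n\otimes\mathbb C^n$. Let $X$, $X'$ and $X_0$ be the images of $|\psi\rangle\langle\psi|$ under $T\otimes\mathrm{id}$, $T^{\ell_2}\otimes\mathrm{id}$ and $S\otimes\mathrm{id}$. All three are states, $X_0$ has rank at most $r$, and $\|X-X_0\|_1\le\epsilon$. Furthermore,
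$$\operatorname{Tr}_1[(A_i\otimes\mathbb 1)(X'-X)]=\operatorname{Tr}_1[(H_i\otimes\mathbb 1)|\psi\rangle\langle\psi|]$$
has trace norm at most $\|H_i\|_\infty$. So $\nu(X'-X)\le2|e|$, and Lemma 11 gives $\|X'-X\|_1\le2\epsilon+12|e|$. Maximizing over $\psi$ proves (a).

(b) Now $r=1$ and $S(\rho)=U\rho U^\dagger$ for a unitary $U$. Keep only the $4n-3$ inputs with $a=1$. They give $\sum_i\big|H_i|1\rangle\big|^2\le4|e|^2$.

Let $\chi=|1\rangle\otimes|1\rangle$. Define $X,X',X_0$ as before, but with the input $|\psi\rangle\langle\chi|$. Then $X_0=|u\rangle\langle w|$, where $u=(U\otimes\mathbb 1)\psi$ and $w=(U\otimes\mathbb 1)\chi$. We have $\|X'\|_1\le1=\|X_0\|_1$. The operator $\operatorname{Tr}_1[(H_i\otimes\mathbb 1)|\psi\rangle\langle\chi|]$ has Frobenius norm at most $\big|H_i|1\rangle\big|$, so again $\nu(X'-X)\le2|e|$. Lemma 11 yields
$$\|X'-X_0\|_1\le\delta:=3\epsilon+12|e|.$$
In particular, the vector $z=X'w$ satisfies $|z-u|\le\delta$.

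Let $K_j$ be Kraus operators of $T^{\ell_2}\otimes\mathrm{id}$, and let $\rho=\sum_jK_j|\psi\rangle\langle\psi|K_j^\dagger$. We have $z=\sum_j\langle K_j\chi,w\rangle K_j\psi$ with $\sum_j|\langle K_j\chi,w\rangle|^2\le1$. By the Cauchy–Schwarz inequality, $|z\rangle\langle z|\preceq\rho$. Therefore
$$\|\rho-|u\rangle\langle u|\|_1\le(1-|z|^2)+2|z-u|\le4\delta.$$
So $\|T^{\ell_2}-S\|_\diamond\le4\delta$, and the triangle inequality proves (b). ∎

#### 3.4.3 The trade-off

We run the scheme of Theorem 3(a) on a family of small input subspaces. The family is constructed in Appendix C.

**Lemma 12.** *For $r\ge2$ and $1\le d\le n$, there are $L=O((n/d)\,r\ln r)$ projectors $P_j$ of rank at most $2d$ such that*
$$\|H\|_\infty\lesssim\frac nd\max_j\|P_jHP_j\|_\infty$$
*for every $n\times n$ matrix $H$ of rank at most $2r$.*

*Proof of Theorem 4.* The proof of Theorem 3(a) applies unchanged to channels whose input space is the range of $P_j$. Making those measurements for every $j$ costs $O(Ld^2rn)=O(r^2\ln(r)\,n^2d)$ settings.

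Among the channels consistent with the data, output one, $\hat T$, with the least $\sigma_r$. Let $\epsilon=\sigma_r(T)$. Let $S$ and $\hat S$ be closest channels of Kraus rank at most $r$ to $T$ and $\hat T$, and put $M=S-\hat S$. On each subspace, $T$ and $\hat T$ are $2\epsilon$-close. So the restriction of $M$ to that subspace has diamond norm at most $4\epsilon$.

For unit vectors $u,v$, define a matrix $H$ by $\langle y|H|x\rangle=\langle u|M(|x\rangle\langle y|)|v\rangle$. It has rank at most $2r$, and $\|P_jHP_j\|_\infty\le4\epsilon$. By Lemma 12,
$$\kappa:=\max_{|u|=|v|=|x|=|y|=1}\big|\langle u|M(|x\rangle\langle y|)|v\rangle\big|\lesssim\frac nd\,\epsilon.$$

For unit $y$ and $v$, the operators $x\mapsto M(|x\rangle\langle y|)v$ have spectral norm at most $\kappa$. They span a space of dimension at most $2r$. Choose an Auerbach basis $K_j$ of this space, that is, a basis whose elements and coordinate functionals all have norm one with respect to the spectral norm. Expanding in it gives $M(\rho)=\sum_jK_j\rho L_j^\dagger$ with $\|L_j\|_\infty\le\kappa$. So $\|M\|_\diamond\le2r\kappa$, and
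$$\|T-\hat T\|_\diamond\le c_2\frac{rn}{d}\,\epsilon.$$
Take $d=\lceil c_2rn/C\rceil$. If this exceeds $n$, then $C=O(r)$ and Theorem 3(a) already suffices. ∎

### 3.5 Proofs of the adaptive reconstruction theorems

#### 3.5.1 Pivots

Both schemes start from $\hat T=0$ and maintain the remainder $D=T-\hat T$. Since $\hat T$ is known, measuring $T$ is equivalent to measuring $D$. A *pivot* at $z\in\mathbb C^n\otimes\mathbb C^n$ is one step of Cholesky elimination. It measures the vector $J(D)z$ and, unless that vector vanishes, adds
$$\frac{J(D)|z\rangle\langle z|J(D)}{\langle z|J(D)|z\rangle}$$
to $J(\hat T)$. This costs $2n^2$ linear measurements.

If $z=w\otimes\alpha$ is a product vector, then $8n^2$ natural measurements suffice. Indeed, the entries of $J(T)z$ are $\langle a|T(|i\rangle\langle\bar\alpha|)|w\rangle$. By polarization, each is determined by four input states and two observables.

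For the analysis, write $J(T)=BB^\dagger$. At all times $J(D)=BQB^\dagger$ for a projector $Q$. A pivot at $z$ removes the direction $QB^\dagger z$ from the range of $Q$, and afterwards $QB^\dagger z=0$. Hence $\hat T$ and $D$ stay completely positive, so the schemes are self-certifying. The operator
$$R:=\operatorname{Tr}_1J(D)=\mathbb 1-\operatorname{Tr}_1J(\hat T)$$
is known, decreases with every pivot, and satisfies $\|R\|_\infty=\|D\|_\diamond$.

Put $\epsilon=\sigma_r(T)$. For $\rho\succeq0$, the operators
$$X_\rho=(\mathbb 1\otimes\sqrt\rho)J(D)(\mathbb 1\otimes\sqrt\rho)\qquad\text{and}\qquad\Omega_\rho=QB^\dagger(\mathbb 1\otimes\rho)BQ$$
have the same non-zero spectrum. They obey
$$\|(X_\rho)_{\neg r}\|_1=\|(\Omega_\rho)_{\neg r}\|_1\le\epsilon\operatorname{Tr}\rho.\tag{7}$$
For $Q=\mathbb 1$ this follows from (1). Compressing by $Q$ can only decrease the eigenvalues.

#### 3.5.2 The ancilla-free scheme

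Let $h=\lceil\log_br\rceil+1$ and $\Lambda=18n^4$. The index groups $I_0=\{1\}$ and $I_i=\{b^{i-1}+1,\dots,b^i\}$, for $1\le i<h$, cover $\{1,\dots,r\}$.

**Stage 1.** Compute the estimate $\tilde T$ of (4). Let $Z$ be the $n^2\times r$ matrix of leading orthonormal eigenvectors of $J(\tilde T)$. Select $r$ rows of $Z$ whose determinant has maximal modulus, as in Ref. [19]. Pivot at the corresponding standard basis vectors.

**Stage 2.** Repeat the following step until $R=0$ or this stage has made more than $br\log_2\Lambda$ pivots.

1. Let $\alpha$ be a leading unit eigenvector of $R$. Measure the full output $D(|\bar\alpha\rangle\langle\bar\alpha|)$. Call its eigenvalues $\mu_1\ge\mu_2\ge\cdots$, padded with zeros, and its orthonormal eigenvectors $w_j$.
2. Choose $i$ to maximize $\sum_{j\in I_i}\mu_j$.
3. Pivot at $w_j\otimes\alpha$ for all $j\le b^i$ with $\mu_j>0$.

*Proof of Theorem 6.* All pivots are at product vectors. Each step of Stage 2 makes between $1$ and $br$ pivots and uses $n^2$ further natural measurements. The total is therefore $O(brn^2\ln n)$.

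*After Stage 1, $\|R\|_\infty\le\Lambda\epsilon$.* The $(r+1)$-st eigenvalue of $J(T)$ is at most $n\epsilon$. By (4), that of $J(\tilde T)$ is at most $5n\epsilon$. Using (4) again,
$$\langle u|J(T)|u\rangle\le9n\epsilon|u|^2\qquad\text{whenever }Z^\dagger u=0.$$
Let $|x\rangle$ be a standard basis vector. By Cramer's rule and maximality, there is a vector $u_x=|x\rangle-\sum_yc_{xy}|y\rangle$ with $Z^\dagger u_x=0$ and $|c_{xy}|\le1$, where $y$ runs over the selected rows. After the pivots, $QB^\dagger|y\rangle=0$ for these $y$. Hence
$$\langle x|J(D)|x\rangle=|QB^\dagger u_x|^2\le9(r+1)n\epsilon.$$
Summing over $x$ gives $\operatorname{Tr}R\le\Lambda\epsilon$.

*A potential.* Consider the projector $Q$ at the end of Stage 1, and the operators $0\preceq P\preceq Q$ with $\operatorname{Tr}P\le r$. By (7), each state $\rho$ admits such a $P$ with $\operatorname{Tr}[(Q-P)\Omega_\rho]\le\epsilon$. This expression is affine in $\rho$ and in $P$. By the minimax theorem, a single $P$ works for all states.

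Set $\Gamma=Q-P+P/\Lambda$. It is supported on the range of $Q$, is positive definite there, and satisfies
$$\Gamma\preceq Q,\qquad\operatorname{Tr}[\Gamma B^\dagger(\mathbb 1\otimes\rho)B]\le2\epsilon\quad\text{for all states }\rho.\tag{8}$$
We take determinants on the range of $Q$, with the empty determinant equal to one. Since $1-p+p/\Lambda\ge\Lambda^{-p}$ for $p\in[0,1]$, we have $\det\Gamma\ge\Lambda^{-r}$. The operator $\Gamma$ is used only in the analysis.

In a step of Stage 2, the vectors $f_j=\mu_j^{-1/2}QB^\dagger(w_j\otimes\alpha)$, for $\mu_j>0$, are orthonormal. Also $\Omega_{|\alpha\rangle\langle\alpha|}=\sum_j\mu_j|f_j\rangle\langle f_j|$. With $x_j=\langle f_j|\Gamma|f_j\rangle\in(0,1]$, condition (8) gives
$$\sum_j\mu_jx_j\le2\epsilon.\tag{9}$$
The step removes the pivoted $f_j$ from the range of $Q$. We replace $\Gamma$ by its Schur complement $\Gamma'$ on the remaining space, extended by zero. Then $\Gamma'\preceq\Gamma$, so (8) is preserved. By Hadamard's inequality,
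$$\det\Gamma'=\frac{\det\Gamma}{\det[\langle f_j|\Gamma|f_{j'}\rangle]_{j,j'}}\ge\frac{\det\Gamma}{\prod_jx_j},$$
where the indices run over the pivots of the step.

Call a pivot *good* if $x_j\le1/2$. Each good pivot at least doubles the determinant, and no pivot decreases it. The determinant never exceeds one. So there are at most $r\log_2\Lambda$ good pivots in total.

*Many pivots are good.* Suppose that $\|R\|_\infty>(4h+1)\epsilon$ at the end. Then the same holds at the start of every step. We have $\sum_j\mu_j=\|R\|_\infty$, and (7) gives $\sum_{j>r}\mu_j\le\epsilon$. The chosen group therefore has weight $\sum_{j\in I_i}\mu_j>4\epsilon$.

If $i=0$, then (9) shows that the single pivot is good. If $i\ge1$, we claim that more than $b^{i-1}$ pivots are good. Otherwise at least $|I_i|$ of the indices $j\le b^i$ would not be good pivots. Since the $\mu_j$ decrease, these indices would carry at least the weight of $I_i$. They would then contribute more than $2\epsilon$ to (9), which is impossible.

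So at least a fraction $1/b$ of the pivots of each step is good. Stage 2 made more than $br\log_2\Lambda$ pivots, which contradicts the bound on good pivots. Thus $\|T-\hat T\|_\diamond=\|R\|_\infty\le(4h+1)\epsilon$. ∎

#### 3.5.3 The scheme with few rounds

*Proof of Theorem 7.* There are stages $j=0,\dots,t-1$, each of two rounds. Let $R_j$ be the value of $R$ before stage $j$, so that $R_0=\mathbb 1$. In stage $j$, put $\rho=(R_j)^j$ and $X=X_\rho$. By (7),
$$\tau:=\|X_{\neg r}\|_1\le\epsilon\operatorname{Tr}[R_j^j].$$

In the first round, measure $\operatorname{Tr}[A_iX]$ for the observables of (6) with $p=n^2$. Let $X'$ be a Hermitian matrix of least trace norm with these values. Lemma 11, with $d=1$ and $X_0=X-X_{\neg r}$, gives $\|X'-X\|_1\le4\tau$. Let $P$ project onto $r$ eigenvectors of $X'$ whose eigenvalues are largest in modulus. Then
$$\operatorname{Tr}[(\mathbb 1-P)X]\le\|X'_{\neg r}\|_1+4\tau\le9\tau.$$

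In the second round, pivot at $(\mathbb 1\otimes\sqrt\rho)z$ for each of these $r$ eigenvectors $z$. The required data can be measured simultaneously. With the same $\rho$, the new remainder gives an operator $X^+$ with $0\preceq X^+\preceq X$ and $X^+P=0$. Hence
$$\operatorname{Tr}[R_{j+1}R_j^j]=\operatorname{Tr}X^+\le9\epsilon\operatorname{Tr}[R_j^j].$$

Let $v$ be a unit eigenvector of $R_{j+1}$ with eigenvalue $x$. Jensen's inequality and $R_{j+1}\preceq R_j$ give $\langle v|R_j^j|v\rangle\ge x^j$. Therefore
$$\operatorname{Tr}[R_{j+1}^{j+1}]\le\operatorname{Tr}[R_{j+1}R_j^j]\le9\epsilon\operatorname{Tr}[R_j^j].$$
Iterating yields $\|R_t\|_\infty^t\le(9\epsilon)^tn$. ∎

## 4 Conclusion and outlook

### 4.1 Conclusion

Parameter counting predicts the cost of robust process tomography in Schatten norms, but not in the diamond norm. With fixed settings, a dimension-independent guarantee costs an extra factor $n$ as soon as two Kraus operators are allowed, and ancillas do not change this. Nearly unitary channels do not incur this cost. For higher rank, adaptive settings reduce the overhead to a logarithm and also certify the result.

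### 4.2 Outlook

**Growing rank and growing factor.** Theorems 2 and 4 differ by a factor $r^2\ln r$. We do not know the optimal trade-off when both $r$ and $C$ grow. We also do not have an efficient version of the reconstruction in Theorem 4.

**Noise in the adaptive schemes.** Small pivots may amplify measurement errors. A stability analysis, presumably with regularized pivots, is needed before Theorems 6 and 7 can be applied to experimental data.

**The remaining logarithms.** It is open whether $O(rn^2)$ adaptive natural measurements can achieve a factor independent of both $n$ and $r$.

## Appendices

### A A Gaussian matrix inequality

The following bound is due to Bandeira, Boedihardjo and van Handel. It follows by integrating the tail bound of Ref. [20, Corollary 2.2] and using Ref. [20, Lemma 2.5].

Let $B_s$ be complex matrices with both dimensions at most $d$, where $d\ge2$. Let $g_s$ be independent real standard Gaussians. Put $v=\max_{|x|=1}\|\sum_sx_sB_s\|_2$, with the maximum over complex $x$. Then
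$$\mathbb E\Big\|\sum_sg_sB_s\Big\|_\infty^2\lesssim\Big\|\sum_sB_sB_s^\dagger\Big\|_\infty+\Big\|\sum_sB_s^\dagger B_s\Big\|_\infty+v^2\ln^3d.\tag{10}$$

### B Observables satisfying (6)

Let $G_1,\dots,G_s$ be independent standard Gaussian vectors in the real Hilbert space of Hermitian $p\times p$ matrices. We have $\mathbb E\|G_i\|_\infty\lesssim\sqrt p$. So the set of Hermitian $X$ with $\|X\|_2=1$ and $\|X\|_1\le9\sqrt r$ has Gaussian width $O(\sqrt{rp})$. Gordon's theorem [21] gives, with probability at least $3/4$,
$$\Big(\sum_i\operatorname{Tr}[G_iX]^2\Big)^{1/2}\ge\sqrt{s-1}-O(\sqrt{rp})$$
uniformly on this set. Also, with probability at least $3/4$, we have $g:=\max_i\|G_i\|_\infty\lesssim\sqrt{p+\ln s}$.

If $s$ is a large constant multiple of $rp$, the right-hand side above exceeds $\sqrt r\,g$. With $A_i=G_i/g$, every Hermitian $X$ then satisfies
$$r\|X\|_2^2\le\tfrac1{81}\|X\|_1^2+\sum_i|\operatorname{Tr}[A_iX]|^2.$$
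For general $X$, write $X=X_1+\mathrm iX_2$ with $X_1,X_2$ Hermitian, and add the two inequalities. Since $\|X_1\|_1,\|X_2\|_1\le\|X\|_1$ and $\sqrt2/9<1/6$, this gives (6).

### C Proof of Lemma 12

Let $G_j,G_j'$, for $j\le L$, be independent standard complex Gaussian $n\times d$ matrices, where $Ld\ge n$. Let $P_j$ project onto the span of the columns of $G_j$ and $G_j'$. Consider the seminorm
$$F(H)=\frac1L\sum_j\|G_j^\dagger HG_j'\|_\infty.$$

*A fixed matrix.* Let $\|H\|_\infty=1$, with leading left and right singular vectors $u$ and $v$. Then $G_j^\dagger HG_j'=xy^\dagger+W$, where $x=G_j^\dagger u$, $y=G_j'^\dagger v$ and $W$ are independent. The norm of this matrix is at least $\big||y|x+Wy/|y|\big|$.

By a volume bound, every ball of radius $\sqrt d/20$ in $\mathbb C^d$ has Gaussian measure at most $(\mathrm e/400)^d$. Applying this first to $y$ and then to $x$ gives
$$\mathbb P\big[\|G_j^\dagger HG_j'\|_\infty\le d/400\big]\le2(\mathrm e/400)^d.$$
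A union bound over the sets of at least $L/2$ indices shows that $F(H)\ge d/800$, except with probability at most $\mathrm e^{-dL}$.

*All matrices.* With probability at least $3/4$, the concatenations $(G_1,\dots,G_L)$ and $(G_1',\dots,G_L')$ have norm $O(\sqrt{Ld})$. The Cauchy–Schwarz inequality then gives $F(uv^\dagger)\le c_3d$ for all unit vectors $u,v$. Hence $F(H)\le c_3d\|H\|_1$ for all $H$.

The matrices of rank at most $2r$ and spectral norm one have a trace-norm net of radius $1/(1600c_3)$ and size $\exp(O(rn\ln r))$. One obtains it by writing each such matrix as a product of two contractions with inner dimension $2r$ and discretizing both factors.

Take $L$ to be a large multiple of $(n/d)\,r\ln r$. With positive probability, $F(H)\ge d/1600$ for all these $H$, and all $G_j,G_j'$ have norm $O(\sqrt n)$. The lemma follows from
$$\|G_j^\dagger HG_j'\|_\infty\le\|G_j\|_\infty\|G_j'\|_\infty\|P_jHP_j\|_\infty.\qquad∎$$
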